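# Spectrally Transformed Kernels That Preserve Smoothness: An Exact and Stable Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A base kernel and a data distribution define a scale of smoothness norms, one for each number of diffusion steps. Zhai et al. (2024) studied Hilbertian notions of "target smoothness" that respect every comparison on which all these scales agree. They proved that each comes from a spectrally transformed kernel (STK) with a monotone transformation $s$. This work determines exactly which STKs arise, and what remains true when the comparisons are respected only approximately. First, we show that the comparisons are respected if and only if $1/s(\lambda)=c+\int_{[1,\infty)}\lambda^{-p}d\nu(p)$ for a nonnegative measure $\nu$, up to truncation. Second, if they are respected within a factor $C$, then the squared target norm is within a factor $\min\{C^3,768C\}$ of the squared norm of such an STK. This holds for every kernel, and linear growth in $C$ is optimal. Third, we identify the resulting function spaces, and we characterize the inverse Laplacian as the only preserving smoothness whose function space is the whole of an infinite-dimensional base RKHS.

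## 1 Introduction

Many methods for learning with unlabeled data start from a similarity kernel $K(x,x')=\sum_i\lambda_i\psi_i(x)\psi_i(x')$ and then alter its spectrum. They run regression with a *spectrally transformed kernel* (STK) $K_s(x,x')=\sum_i s(\lambda_i)\psi_i(x)\psi_i(x')$. Cluster kernels (Chapelle et al., 2002), graph regularization kernels (Smola & Kondor, 2003) and label propagation (Zhou et al., 2003) are of this type. So is a linear probe on spectral contrastive features (HaoChen et al., 2021).

Zhai et al. (2024) gave an axiomatic reason for this practice. Each power $K^p$, $p\ge1$, measures smoothness at one scale of diffusion. Suppose that an unknown Hilbert norm, the *target smoothness*, ranks $f_1$ as at least as smooth as $f_2$ whenever all scales do. Their main theorem says that this norm, if its function space lies in the RKHS of $K$, belongs to an STK with $s$ monotone and $O(\lambda)$. The result reappears under the same hypotheses in Zhai (2025). To our knowledge, no converse or approximate version is known. The second gap matters because the hypothesis is fragile: an arbitrarily small coupling between two eigenfunctions destroys it.

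Our first contribution is a *necessary and sufficient condition*. The rankings are preserved exactly when the squared target norm is a nonnegative mixture of the squared diffusion norms plus a real multiple of the squared $L^2$ norm, possibly truncated. We call the corresponding kernels *mixture STKs*. They form a much smaller class than the monotone STKs.

Our second and main contribution is *stability of optimal order* (Theorem 1). Let $C$ be the largest factor by which a target smoothness violates a ranking, and let $D$ be its multiplicative distance to the mixture STKs. We prove
$$C\le D\le\min\{C^3,\,768\,C\}.$$
The target norm need not be diagonal in the eigenbasis of $K$, and nothing is assumed about the decay, gaps or multiplicities of the eigenvalues.

Our third contribution is a *description of the admissible transformations*. The spaces with $C<\infty$ are those given by infima of monomials (Theorem 2). For a kernel of infinite rank, the only power series with nonnegative coefficients that have $C=1$ are the inverse Laplacians of powers of $K$ (Proposition 3). The inverse Laplacian of $K$ itself is the only choice with $C=1$ whose space is the whole base RKHS (Theorem 3).

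In short, we weaken the hypothesis of Zhai et al. (2024, Theorem 1) and strengthen its conclusion to an equivalence. Section 5 discusses limitations, Appendix A credits related work, and Appendix B contains all proofs.

## 2 Deriving Mixture STKs from Multiscale Smoothness

Let $\mathcal X$ be a compact Hausdorff space with a Borel probability measure $P_{\mathcal X}$ of full support. Write $\|\cdot\|$ for the norm of $L^2(P_{\mathcal X})$. Smoothness ignores additive constants, so we work in the mean-zero subspace $L^2_0$.

Let $K\ne0$ be a Mercer kernel that is centered, meaning that its integral operator annihilates constants. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots\ge0$, with orthonormal eigenfunctions $\psi_i$. Let $\Lambda$ be the set of positive eigenvalues.

Let $s\ge0$ satisfy $s(0)=0$ and $s(\lambda)=O(\lambda)$ on $\Lambda$. The RKHS $\mathcal H_{K_s}$ consists of the functions $f=\sum_{i:s(\lambda_i)>0}u_i\psi_i$ for which
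$$\|f\|_{\mathcal H_{K_s}}^2=\sum_{i:s(\lambda_i)>0} u_i^2/s(\lambda_i)<\infty .$$
The choice $s(\lambda)=\lambda^p$ gives $K^p$. Every norm is set to $+\infty$ outside its space.

### 2.1 Preserving Relative Smoothness up to a Factor

The smoothness of $f\in L^2_0\setminus\{0\}$ at scale $p$ is $r_{K^p}(f)=\|f\|^2/\|f\|^2_{\mathcal H_{K^p}}$. We say that $f_1$ is *smoother* than $f_2$ if $r_{K^p}(f_1)\ge r_{K^p}(f_2)$ for all $p\ge1$. Ties are allowed.

A *target smoothness* is a nonzero Hilbert space $\mathcal H_t$ that is a linear subspace of $L^2_0$, together with the ratio $r_t(f)=\|f\|^2/\|f\|^2_{\mathcal H_t}$. We do not assume that $\mathcal H_t$ is an RKHS. Zhai et al. (2024) introduce $r_t$ through a Lipschitz constant, and show that under their hypotheses it equals this ratio. Our definition therefore covers their setting.

Let $C(\mathcal H_t)$ be the least $C\ge1$ such that
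$$f_1\text{ is smoother than }f_2\quad\Longrightarrow\quad C\,r_t(f_1)\ge r_t(f_2),\tag{1}$$
and let $C(\mathcal H_t)=\infty$ if there is none. In this notation, the earlier result reads as follows.

**Theorem (Zhai et al., 2024, Theorem 1).** *If $C(\mathcal H_t)=1$ and $\mathcal H_t\subset\mathcal H_K$, then $\mathcal H_t$ is the RKHS of an STK whose transformation is non-decreasing, at most $M\lambda$ for some $M$, continuous on $[0,\infty)$ and $C^\infty$ on $(0,\infty)$.*

Our proofs do not use this theorem.

### 2.2 Target Smoothness Is a Mixture of Diffusion Norms: Necessary and Sufficient Condition

For $c\in\mathbb R$ and a nonnegative Borel measure $\nu$ on $[1,\infty)$, put
$$\varphi(\lambda)=c+\int\lambda^{-p}\,d\nu(p).$$
We call $K_s$ a **mixture STK** if, for some such $\varphi$, one of the following holds.

* **Full case.** $\Lambda$ is infinite, $\nu\ne0$, and $1/s(\lambda)=\varphi(\lambda)\in(0,\infty)$ for all $\lambda\in\Lambda$.
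* **Truncated case.** There are $\tau\in\Lambda$ and $a\ge0$ such that $1/s(\lambda)=\varphi(\lambda)+a\mathbf 1_{\{\lambda=\tau\}}\in(0,\infty)$ for all $\lambda\in\Lambda$ with $\lambda\ge\tau$, and $s(\lambda)=0$ for $\lambda<\tau$.

In both cases $s$ is non-decreasing and $O(\lambda)$ on $\Lambda$. Several familiar kernels have this form.

| Kernel | $1/s(\lambda)$ | $c$ | $\nu$ |
|---|---|---|---|
| $p$-step diffusion | $\lambda^{-p}$ | $0$ | $\delta_p$ |
| Inverse Laplacian, $\eta<1/\lambda_1$ | $\lambda^{-1}-\eta$ | $-\eta$ | $\delta_1$ |
| Heat kernel, $\beta>0$ | $e^{\beta/\lambda}$ | $1$ | $\sum_{k\ge1}\beta^k\delta_k/k!$ |
| Kernel PCA | $\lambda^{-1}$ for $\lambda\ge\tau$ | $0$ | $\delta_1$ |

Let $D(\mathcal H_t)\in[1,\infty]$ be the infimum of all $D$ for which some mixture STK has $\mathcal H_{K_s}=\mathcal H_t$ as sets and
$$\|f\|_{\mathcal H_t}^2\le\|f\|_{\mathcal H_{K_s}}^2\le D\,\|f\|_{\mathcal H_t}^2\qquad\text{for all }f\in\mathcal H_t.\tag{2}$$

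> **Theorem 1.** Let $\mathcal H_t$ be a target smoothness, and write $C=C(\mathcal H_t)$.
>
> (a) If $\mathcal H_t\subset\mathcal H_K$, then
> $$C\le D(\mathcal H_t)\le\min\{C^3,\,768\,C\}.$$
> When $C<\infty$, some mixture STK satisfies (2) with $D=\min\{C^3,768C\}$. In particular, $C=1$ **if and only if** $\mathcal H_t$, with its norm, is the RKHS of a mixture STK.
>
> (b) If $\mathcal H_t\not\subset\mathcal H_K$ and $C<\infty$, then $\mathcal H_t=L^2_0$ and $\sup_f r_t(f)\le C\inf_f r_t(f)$.

*Remark.* Part (b) shows that the assumption $\mathcal H_t\subset\mathcal H_K$ excludes only notions under which all functions are equally smooth, up to the factor $C$.

*Remark.* Linear growth is optimal, because $D\ge C$ always holds and every value of $C$ occurs when $|\Lambda|\ge2$. To see this, give the first two eigenspaces the weights $1/s=B\ge1$ and $1/s=1$, and discard the others. Comparing the two eigenspaces gives $C\ge B$, and the constant weight $B$ gives $D\le B$.

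The proof has four stages:

1. We reduce to finitely many eigenspaces.
2. For each single $f$, duality and Gaussian rounding give a mixture norm that dominates the target norm everywhere and is tight at $f$ up to $O(C)$.
3. We draw $f$ from a Gaussian law and merge these norms into one, using a median exponent $p$ at each eigenvalue. This costs only an absolute constant, so the factor $C$ is paid once.
4. A minimax argument and a limit finish the proof.

The representation also gives more regularity than was known.

**Corollary 1.** *Suppose $C(\mathcal H_t)=1$, $\mathcal H_t\subset\mathcal H_K$ and $\dim\mathcal H_t=\infty$. Then $s$ can be chosen real analytic and strictly increasing on $(0,\lambda_1]$, and right-differentiable at $0$.*

A remark after the proof in Zhai et al. (2024) argues that differentiability at $0$ can fail, using an example in which $s(\lambda_i)/\lambda_i$ alternates between $1$ and $2$. By Corollary 1, that example does not satisfy their hypothesis. It has $1<C\le2$.

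Theorem 1 also extends the scope of their learning guarantees. Their assumption on the regression function is $\|f^*\|^2_{\mathcal H_{K_s}}\le\epsilon\|f^*\|^2$. If $r_t(f^*)\ge1/\epsilon$, then (2) gives this assumption for a mixture STK, with $\min\{C^3,768C\}\epsilon$ in place of $\epsilon$.

The next two sections apply Theorem 1, first when a transformation is given and then when it is unknown.

## 3 Transform-aware: Which Transformations Preserve Smoothness

Call $s$ a *monomial envelope* if $s(\lambda_1)>0$ and $s$ is the pointwise infimum of a nonempty family of functions $b\lambda^p$ with $b>0$ and $p\ge1$. On a log-log plot, such an $s$ is concave with slopes at least $1$.

> **Theorem 2.** A target smoothness $\mathcal H_t\subset\mathcal H_K$ has $C(\mathcal H_t)<\infty$ if and only if $\mathcal H_t=\mathcal H_{K_s}$, with equivalent norms, for a monomial envelope $s$. Moreover, $C(\mathcal H_{K_s})\le12$ for every monomial envelope.

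**Corollary 2.** *Suppose $\mathcal H_t\subset\mathcal H_K$ and $C(\mathcal H_t)<\infty$. If $q=\sup\{p\ge1:\mathcal H_t\subset\mathcal H_{K^p}\}$ is finite, then $\mathcal H_{K^q}\subset\mathcal H_t$.*

**Example 1.** Let $K$ have infinite rank, and take
$$s(\lambda)=\frac{\lambda^2}{(1+\lambda)\log(2+1/\lambda)}.$$
This $s$ has all four properties in the theorem of Zhai et al. (2024). Its RKHS has $q=2$ and does not contain $\mathcal H_{K^2}$, so $C=\infty$. Thus the converse of their theorem fails for every such kernel, even if equivalent norms are allowed.

Their transform-aware algorithm and analysis concern power series with nonnegative coefficients, which describe mixtures of random walks. All of these preserve smoothness approximately, but very few do so exactly.

**Proposition 3.** *Let $s(\lambda)=\sum_{p=1}^\infty\pi_p\lambda^p$ with $\pi_p\ge0$ and $0<s(\lambda_1)<\infty$. Let $q$ be the least index with $\pi_q>0$. Then $C(\mathcal H_{K_s})\le s(\lambda_1)/(\pi_q\lambda_1^q)$. If $K$ has infinite rank, then $C(\mathcal H_{K_s})=1$ if and only if*
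$$s(\lambda)=\frac{\pi_q\lambda^q}{1-\eta\lambda^q}\qquad\text{for some }\eta\in[0,\lambda_1^{-q}).$$

For instance, when $K$ has infinite rank, the smoothness defined by $K+K^2$ violates the earlier hypothesis. It satisfies ours with $C\le1+\lambda_1$.

## 4 Transform-agnostic: Inverse Laplacian and Kernel PCA

For unknown $s$, Zhai et al. (2024) propose the inverse Laplacian and kernel PCA. They note that the preference for the inverse Laplacian is mainly empirical. It has the following axiomatic justification.

> **Theorem 3.** Let $K$ have infinite rank, let $\mathcal H_t=\mathcal H_K$ as sets, and let $C=C(\mathcal H_t)<\infty$. Then there are $\alpha>0$ and $\eta<1/\lambda_1$ such that, for all $f\in\mathcal H_K$,
> $$\|f\|^2_{\mathcal H_t}\le\alpha\left(\|f\|^2_{\mathcal H_K}-\eta\|f\|^2\right)\le\min\{C^3,768C\}\,\|f\|^2_{\mathcal H_t}.$$
> In particular, $C=1$ if and only if $\|f\|^2_{\mathcal H_t}=\alpha(\|f\|^2_{\mathcal H_K}-\eta\|f\|^2)$ for some such $\alpha,\eta$.

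So a learner who keeps the function space $\mathcal H_K$ and respects all the rankings has only one parameter to choose, apart from scale. Here $\eta\le0$ is allowed.

The top eigenfunctions also remain nearly optimal features, even when they do not diagonalize the target norm. For a subspace $W\subset L^2(P_{\mathcal X})$, define
$$\mathcal E(W)=\sup_{\|f\|_{\mathcal H_t}\le1}\ \inf_{g\in W}\|f-g\|^2 .$$

**Proposition 4.** *Let $\mathcal H_t\subset\mathcal H_K$ and $C=C(\mathcal H_t)<\infty$. For every $d\le\operatorname{rank}K$,*
$$\mathcal E(\operatorname{span}\{\psi_1,\dots,\psi_d\})\le\min\{C^3,768C\}\inf_{\dim W\le d}\mathcal E(W).$$

## 5 Conclusion

We characterized the Hilbertian notions of smoothness that respect the diffusion scale of a kernel. We also showed that the largest violation of a ranking determines the distance to this class, up to an absolute constant. Among the consequences are a description of all admissible function spaces and two characterizations of inverse Laplacians.

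**Limitations and open problems.** Our results are structural, and we do not prove new learning rates. The constant $768$ has not been optimized. The Hilbert assumption remains, and some such assumption is needed: if $|\Lambda|\ge2$, the norm $\|f\|_{\mathcal H_K}+\|f\|_{\mathcal H_{K^2}}$ preserves all rankings but does not come from an inner product.

Three questions remain. (i) What is the supremum of $D/C$? (ii) Which Banach norms preserve the rankings? (iii) Can $c$ and $\nu$ be selected efficiently from data?

# Appendix

## A Related Work

**Orders defined by moments.** The setting and the condition $C=1$ are due to Zhai et al. (2024). Once the norm is known to be diagonal, that condition says that a linear functional is monotone for an order defined by moments. Describing such functionals through a closed convex cone is a standard idea in the theory of integral stochastic orders (Müller, 1997), and our exact case rests on it. Mu et al. (2021) obtain a related mixture representation for monotone additive statistics.

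**Hilbert scales.** Donoghue (1967) characterized exact quadratic interpolation norms by an integral formula. Mikhailets et al. (2021) describe the Hilbert spaces that interpolate within a Hilbert scale. Those results concern boundedness of operators, a different axiom that leads to different classes of weights.

**Diagonalization up to a constant.** Averaging a quadratic form over signs, as in Step 2 below, is classical. Step 3 is a block form of the little Grothendieck inequality (Nesterov, 1998; Pisier, 2012, Section 5). Tselishchev (2025) used a related argument to rescale unconditional Schauder frames with a loss linear in the unconditionality constant. That result is the closest precedent for our linear bound, but its weights are arbitrary. Ours must lie in the cone of mixtures, and Step 4 achieves this without a second factor of $C$.

**Maxima and sums.** Erdős & Kővári (1956) and Abakumov & Doubtsov (2015) approximate log-convex growth functions by power series with positive coefficients. Lemma 5 adapts the idea of keeping a sparse set of dominant terms to families with monotone ratios.

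## B Proofs

### B.1 Notation and Two Lemmas

Let $z_1<z_2<\cdots$ be the reciprocals of the elements of $\Lambda$. If $\Lambda$ is infinite, then $z_j\to\infty$. Let $E_j$ be the finite-dimensional eigenspace of $1/z_j$, let $\Pi_j$ be the orthogonal projection onto it, and let $V_J=E_1\oplus\dots\oplus E_J$.

The *profile* of $f$ is $\mu_f(j)=\|\Pi_jf\|^2$. For a function $w(z)$, write $\langle w,\mu\rangle=\sum_jw(z_j)\mu(j)$. For $f\in\mathcal H_K$ we have
$$\|f\|^2=\langle1,\mu_f\rangle,\qquad\|f\|^2_{\mathcal H_{K^p}}=\langle z^p,\mu_f\rangle .$$

Let $\mathcal W$ be the convex cone of finite sums $c+\sum_ka_kz^{p_k}$ with $c\in\mathbb R$, $a_k\ge0$ and $p_k\ge1$. For $\mu',\mu\in[0,\infty)^J$, write $\mu'\sqsubseteq\mu$ if $\langle w,\mu'\rangle\le\langle w,\mu\rangle$ for all $w\in\mathcal W$. Note that $\pm1\in\mathcal W$. So for nonzero $f',f\in V_J$, the relation $\mu_{f'}\sqsubseteq\mu_f$ means that $\|f'\|=\|f\|$ and $f'$ is smoother than $f$.

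We also use the elementary fact that $\mathcal H_{K_s}\subset\mathcal H_{K_{s'}}$ if and only if $s=O(s')$ on $\Lambda$.

**Lemma 5.** *Let $h_1,\dots,h_n$ be positive functions on a nonempty subset of $\mathbb R$, with $h_l/h_k$ non-decreasing whenever $k<l$. Let $U=\max_kh_k$. Then some nonnegative linear combination $h$ of the $h_k$ satisfies $U\le h\le12U$.*

*Proof.* Among the functions that equal $U$ at some point, choose an inclusion-minimal subfamily whose maximum is at least $U/2$ everywhere. Relabel it $h_1,\dots,h_r$, keeping the order, and choose $x_k$ with $h_k(x_k)=U(x_k)$.

The set $I_k=\{h_k\ge U/2\}$ is an interval of the domain, because the ratio of $h_k$ to each original function is monotone. By minimality, $I_k$ contains a point $y_k$ that lies in no other $I_l$. For $k<l$, the ratio $h_l/h_k$ is below $1$ at $y_k$ and above $1$ at $y_l$, so $y_k<y_l$.

It follows that for $l\ge k+2$, the interval $I_k$ lies strictly left of $y_{k+1}$ and $I_l$ lies strictly right of it. Hence $I_k\cap I_l=\emptyset$ and $x_k<x_l$. Evaluating $h_{k+2}/h_k$ at $x_{k+2}$ and at $x_k$, and using monotonicity, gives
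$$h_k(x)\le\tfrac12h_{k+2}(x)\ \text{ for }x\ge x_{k+2},\qquad h_{k+2}(x)\le\tfrac12h_k(x)\ \text{ for }x\le x_k .$$

Fix $x$ and consider the indices of one parity. The terms $h_k(x)$ with $x_k\le x$ sum to at most twice the last of them. The terms with $x_k>x$ sum to at most twice the first of them. These two extreme terms are at most $U(x)$, and at most one of them reaches $U(x)/2$. So each parity contributes at most $3U(x)$, and $h=2\sum_{k\le r}h_k$ works. ∎

**Lemma 6.** *Let $G$ be a centered Gaussian vector in a Euclidean space, with $\mathbb E\|G\|^2=v$. Then $\mathbb E\|G\|\ge\sqrt{2v/\pi}$. If $\theta\in[0,1]$ is any random variable with $\mathbb E\theta\ge1/2$, then $\mathbb E[\theta\|G\|]\ge\sqrt{\pi v/128}$.*

*Proof.* Assume $v>0$. Write $\|G\|^2=\sum_k\sigma_k^2\xi_k^2$ with standard normal $\xi_k$ and $\sum_k\sigma_k^2=v$. Cauchy–Schwarz gives $\|G\|\ge v^{-1/2}\sum_k\sigma_k^2|\xi_k|$. The first claim follows from $\mathbb E|\xi_k|=\sqrt{2/\pi}$. For the second, the bound $\mathbb P(|\xi_k|\le u)\le u\sqrt{2/\pi}$ gives
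$$\mathbb E[\theta|\xi_k|]=\int_0^\infty\mathbb E[\theta\mathbf 1_{\{|\xi_k|>u\}}]\,du\ge\int_0^\infty\left(\tfrac12-u\sqrt{2/\pi}\right)_+du=\sqrt{\pi/128}.\qquad∎$$

### B.2 The Finite-Dimensional Problem

**Proposition 7.** *Let $Q$ be a positive definite quadratic form on $V_J$ such that*
$$\mu_{f'}\sqsubseteq\mu_f\quad\Longrightarrow\quad Q(f')\le C\,Q(f).\tag{3}$$
*Let $D=\min\{C^3,768C\}$. For every $\varepsilon>0$ there is $w\in\mathcal W$ such that $Q(f)\le\langle w,\mu_f\rangle\le(D+\varepsilon)Q(f)$ for all $f\in V_J$.*

*Proof.* Write $Q(f)=\langle f,Af\rangle$ with $A\succ0$, and put $M_w=\sum_{j\le J}w(z_j)\Pi_j$. For an operator $X\succeq0$ on $V_J$, put $\mu_X(j)=\operatorname{Tr}(\Pi_jX)$. Define
$$\mathcal S=\{w\in\mathcal W:M_w\succeq A\},\qquad\Phi(\mu)=\inf_{w\in\mathcal S}\langle w,\mu\rangle .$$
The set $\mathcal S$ is convex and contains all large constants. Its elements are positive at $z_1,\dots,z_J$. We will show that
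$$\Phi(\mu_X)\le D\operatorname{Tr}(AX)\qquad\text{for all }X\succeq0.\tag{4}$$

This suffices. For a bilinear function on two convex sets in finite dimensions, one of them compact, the infimum and supremum can be exchanged (Sion, 1958). Apply this to $\operatorname{Tr}(M_wX)=\langle w,\mu_X\rangle$, with $w\in\mathcal S$ and $X$ in the compact set $\{X\succeq0:\operatorname{Tr}(AX)=1\}$. By (4), some $w\in\mathcal S$ has $\operatorname{Tr}(M_wX)\le D+\varepsilon$ on that whole set. This says that $A\preceq M_w\preceq(D+\varepsilon)A$.

**Step 1: duality.** Fix $\mu\ge0$. Large constants satisfy $M_w\succ A$, so the convex program defining $\Phi(\mu)$ is strictly feasible, and its value is finite. Lagrange duality (Luenberger, 1969, Section 8.6) gives $X'\succeq0$ with
$$\Phi(\mu)=\inf_{w\in\mathcal W}\left\{\langle w,\mu\rangle-\langle w,\mu_{X'}\rangle+\operatorname{Tr}(AX')\right\}.$$
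Since $\mathcal W$ is a cone and the infimum is finite, we get
$$\mu_{X'}\sqsubseteq\mu\qquad\text{and}\qquad\Phi(\mu)=\operatorname{Tr}(AX').\tag{5}$$

**Step 2: the cubic bound.** Let the $\omega_j$ be independent and uniform on the unit spheres of the $E_j$. Put $\bar Q(\mu)=\mathbb E\,Q(\sum_j\sqrt{\mu(j)}\,\omega_j)$. The cross terms vanish, so $\bar Q$ is linear in $\mu$.

By (3), $\mu'\sqsubseteq\mu$ implies $\bar Q(\mu')\le C\bar Q(\mu)$. Applying (3) to functions with equal profiles gives $C^{-1}Q(f)\le\bar Q(\mu_f)\le CQ(f)$. Writing $X$ as a sum of operators $f\otimes f$, we obtain
$$C^{-1}\operatorname{Tr}(AX)\le\bar Q(\mu_X)\le C\operatorname{Tr}(AX).$$
Now take $X'$ from (5) with $\mu=\mu_X$. Then
$$\Phi(\mu_X)=\operatorname{Tr}(AX')\le C\bar Q(\mu_{X'})\le C^2\bar Q(\mu_X)\le C^3\operatorname{Tr}(AX).$$

**Step 3: a linear bound for a single function.** We claim that
$$\Phi(\mu_f)\le\tfrac\pi2\,C\,Q(f)\qquad\text{for all }f\in V_J.\tag{6}$$
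Take $X'$ from (5) with $\mu=\mu_f$, and write $\mu'=\mu_{X'}$. We may assume $X'\ne0$. Let $T=A^{1/2}$, $F=(X')^{1/2}$ and $Y=TF/\|TF\|_{\rm HS}$. Let $\xi$ be a standard Gaussian vector in $V_J$. Cauchy–Schwarz on each eigenspace and Lemma 6 give
$$\begin{aligned}\operatorname{Tr}(AX')^{1/2}=\langle TY,F\rangle_{\rm HS}&\le\sum_j\sqrt{\mu'(j)}\,\|\Pi_jTY\|_{\rm HS}\\&\le\sqrt{\pi/2}\ \mathbb E\sum_j\sqrt{\mu'(j)}\,\|\Pi_jTY\xi\|\\&=\sqrt{\pi/2}\ \mathbb E\max_{f':\,\mu_{f'}=\mu'}\langle Tf',Y\xi\rangle .\end{aligned}$$
By (3) and (5), every $f'$ in the maximum has $\|Tf'\|^2=Q(f')\le CQ(f)$. Also $\mathbb E\|Y\xi\|\le\|Y\|_{\rm HS}=1$. This proves (6).

**Step 4: merging the weights.** Fix $X\succeq0$, and let $f$ be a centered Gaussian vector in $V_J$ with covariance $X$. We claim that
$$\Phi(\mu_X)\le\frac{12\cdot128}{\pi}\ \mathbb E\,\Phi(\mu_f).\tag{7}$$
Since $\mathbb EQ(f)=\operatorname{Tr}(AX)$, (6) and (7) give $\Phi(\mu_X)\le768\,C\operatorname{Tr}(AX)$. Together with Step 2, this proves (4).

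*A nearly optimal random weight.* Choose $w^1,w^2,\ldots\in\mathcal S$ whose value vectors at $z_1,\dots,z_J$ are dense among those of $\mathcal S$. Fix $\delta>0$. By dominated convergence, there is $N$ with
$$\mathbb E\min_{l\le N}\langle w^l,\mu_f\rangle\le\mathbb E\Phi(\mu_f)+\delta.$$
Let $w$ be the first $w^l$ that attains this minimum. It is a random element of $\mathcal S$ with finitely many values.

Each $w^l$ is positive at $z_1$, so there is $z_0\in(0,z_1)$ with $w^l(z_0)\ge0$ for all $l\le N$. Put $g_0=1$, and $g_p(z)=z^p-z_0^p$ for $p\ge1$. Then
$$w=\sum_{p\in P}a_pg_p$$
for a fixed finite set $P\subset\{0\}\cup[1,\infty)$ and random coefficients $a_p\ge0$.

The $g_p$ lie in $\mathcal W$ and are positive on $(z_0,\infty)$. On that interval, $g_{p'}/g_p$ is non-decreasing whenever $p<p'$. This is clear for $p=0$. For $p\ge1$, the ratio is the slope of the chord of the convex function $u\mapsto u^{p'/p}$ between $z_0^p$ and $z^p$.

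*The harmonic mean dominates $A$.* Put $H_j=1/\mathbb E[1/w(z_j)]$. From $M_w\succeq A$ we get $M_w^{-1}\preceq A^{-1}$. Taking expectations and inverting again gives
$$\sum_jH_j\Pi_j\succeq A.\tag{8}$$
The sequence $(H_j)$ need not come from $\mathcal W$, so we construct a majorant that does.

*A median exponent at each eigenvalue.* Fix $j$. The numbers $\rho_p=a_pg_p(z_j)/w(z_j)$ form a random probability vector on $P$. Let $p_j\in P$ be a median of the distribution $(\mathbb E\rho_p)_{p\in P}$, and define the deterministic function
$$h_j=H_j\,g_{p_j}/g_{p_j}(z_j).$$

Now fix $i$. Put $\theta=\sum_{p\ge p_j}\rho_p$ if $i\ge j$, and $\theta=\sum_{p\le p_j}\rho_p$ if $i<j$. Then $\theta\in[0,1]$ and $\mathbb E\theta\ge1/2$. For every $p$ counted in $\theta$, monotonicity of the ratios gives $g_p(z_i)/g_p(z_j)\ge g_{p_j}(z_i)/g_{p_j}(z_j)$. Hence
$$w(z_i)=w(z_j)\sum_p\rho_p\frac{g_p(z_i)}{g_p(z_j)}\ge w(z_j)\,\theta\,\frac{h_j(z_i)}{H_j}.$$
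By Cauchy–Schwarz, the inequality $\sqrt\theta\ge\theta$, and Lemma 6,
$$\begin{aligned}\mathbb E\left[w(z_i)\|\Pi_if\|^2\right]&\ge h_j(z_i)\ \mathbb E\left[\frac1{w(z_j)}\right]\mathbb E\left[w(z_j)\,\theta\,\|\Pi_if\|^2\right]\\&\ge h_j(z_i)\left(\mathbb E\left[\sqrt\theta\,\|\Pi_if\|\right]\right)^2\\&\ge\frac\pi{128}\,h_j(z_i)\,\mu_X(i).\end{aligned}$$
The left side does not depend on $j$. Put $U=\max_jh_j$, maximize over $j$, and sum over $i$. This gives
$$\langle U,\mu_X\rangle\le\frac{128}\pi\left(\mathbb E\Phi(\mu_f)+\delta\right).$$

*Returning to the cone.* Order the $h_j$ by their exponents $p_j$, and apply Lemma 5 on $\{z_1,\dots,z_J\}$. This gives $h\in\mathcal W$ with $U\le h\le12U$ at these points. Since $h(z_j)\ge h_j(z_j)=H_j$, (8) shows that $h\in\mathcal S$. Therefore $\Phi(\mu_X)\le12\langle U,\mu_X\rangle$. Letting $\delta\to0$ proves (7). ∎

### B.3 Proof of Theorem 1

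**Mixture STKs have $C=1$.** Let $K_s$ be a mixture STK. Let $f_1$ be smoother than $f_2$, with $\|f_1\|=\|f_2\|=1$. We must show that $\|f_1\|_{\mathcal H_{K_s}}\le\|f_2\|_{\mathcal H_{K_s}}$, so we may assume $f_2\in\mathcal H_{K_s}\subset\mathcal H_K$. Then $f_1\in\mathcal H_K$ too.

In the full case, Tonelli's theorem gives
$$\|f_k\|^2_{\mathcal H_{K_s}}=c+\int\|f_k\|^2_{\mathcal H_{K^p}}\,d\nu(p),\qquad k=1,2,$$
and the claim follows.

In the truncated case, write $\tau=1/z_J$, so that $f_2\in V_J$. Divide $\langle z^p,\mu_{f_1}\rangle\le\langle z^p,\mu_{f_2}\rangle$ by $z_J^p$ and let $p\to\infty$. This shows that $f_1\in V_J$ and $\mu_{f_1}(J)\le\mu_{f_2}(J)$. The last display now holds with the extra term $a\mu_{f_k}(J)$, and the claim follows again.

**The bound $C\le D(\mathcal H_t)$.** If (2) holds, then for $f_1,f_2$ as above,
$$\|f_1\|^2_{\mathcal H_t}\le\|f_1\|^2_{\mathcal H_{K_s}}\le\|f_2\|^2_{\mathcal H_{K_s}}\le D\|f_2\|^2_{\mathcal H_t}.$$

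For the rest of the proof, assume $C<\infty$ and write $Q(f)=\|f\|^2_{\mathcal H_t}$.

**Continuous embedding.** The function $\psi_1$ is smoother than every $f$. Since $\mathcal H_t\neq\{0\}$, (1) gives $\psi_1\in\mathcal H_t$. It also gives $\|f\|^2\le Cr_t(\psi_1)Q(f)$ for all $f$. So convergence in $\mathcal H_t$ implies convergence in $L^2_0$.

**Part (b).** Take $f_0\in\mathcal H_t\setminus\mathcal H_K$. All $r_{K^p}(f_0)$ vanish, so every nonzero $g\in L^2_0$ is smoother than $f_0$. Hence $r_t(g)\ge r_t(f_0)/C>0$. Thus $\mathcal H_t=L_0^2$ with equivalent norms, and $r_t$ is continuous on $L_0^2\setminus\{0\}$.

The same argument gives $Cr_t(g)\ge r_t(f)$ for every $f\notin\mathcal H_K$. The complement of a proper linear subspace is dense, so this inequality extends to all nonzero $f$. This proves (b). From now on, assume $\mathcal H_t\subset\mathcal H_K$.

**Reduction to finite dimensions.** Let $J^*=\sup\{j:\Pi_j\mathcal H_t\ne\{0\}\}\le\infty$. Suppose that $f\in\mathcal H_t$ and $\Pi_jf\ne0$. The function $f-2\Pi_jf$ has the same profile as $f$, so it lies in $\mathcal H_t$ by (1). Hence $\Pi_jf\in\mathcal H_t$. Every nonzero element of $V_j$ is smoother than $\Pi_jf$, so $V_j\subset\mathcal H_t$.

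Let $V$ be the union of the $V_J$ over finite $J\le J^*$. We have shown that $V\subset\mathcal H_t\subset\overline V$, where the closure is in $L_0^2$. By (1), condition (3) holds on each of these $V_J$.

Put $D=\min\{C^3,768C\}$. Proposition 7 gives $w_n(z)=c_n+\int z^pd\nu_n(p)$ in $\mathcal W$ with
$$Q(f)\le\langle w_n,\mu_f\rangle\le(D+1/n)\,Q(f)\qquad\text{on }V_{\min\{n,J^*\}}.$$
Testing on a unit vector of $E_j$ shows that $(w_n(z_j))_n$ is bounded for each finite $j\le J^*$. Pass to a subsequence along which all these sequences converge, and call the limits $w(z_j)$. They are positive, and
$$Q(f)\le\langle w,\mu_f\rangle\le D\,Q(f)\qquad\text{for all }f\in V.\tag{9}$$

**The limit has mixture form.** If $J^*=1$, take $\nu=0$, $a=0$ and $c=w(z_1)$. Otherwise, put $k_j(p)=z_j^p-z_1^p$. For each finite $j\le J^*$,
$$\int k_j\,d\nu_n=w_n(z_j)-w_n(z_1)\longrightarrow w(z_j)-w(z_1).$$
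The function $k_2$ is positive and continuous on $[1,\infty)$, so the $\nu_n$ are uniformly bounded on compact sets. A subsequence therefore converges vaguely to a nonnegative measure $\nu$ on $[1,\infty)$.

For $j<J^*$, we have $k_j(p)/k_{j+1}(p)\to0$ as $p\to\infty$, while $\int k_{j+1}d\nu_n$ stays bounded. So the tails of $\int k_jd\nu_n$ are uniformly small, and $\int k_jd\nu=w(z_j)-w(z_1)$. For $j=J^*<\infty$, vague convergence gives $\int k_jd\nu\le w(z_j)-w(z_1)$. Call the difference $a\ge0$.

Finally, $z_1^p\le k_2(p)/(z_2/z_1-1)$, so $c=w(z_1)-\int z_1^pd\nu$ is finite. Thus
$$w(z_j)=c+\int z_j^p\,d\nu(p)+a\mathbf 1_{\{j=J^*\}},$$
where the last term is absent if $J^*=\infty$. If $J^*<\infty$, then $\mathcal H_t=V$, and (9) is (2) for a truncated mixture STK.

**Extension when $J^*=\infty$.** Let $\mathcal H_w=\{f\in\overline V:\langle w,\mu_f\rangle<\infty\}$, and write $f_J=\sum_{j\le J}\Pi_jf$.

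Let $f\in\mathcal H_t$. If $f_J\neq0$, then $f_J$ is smoother than $f$, because deleting the largest $z_j$ cannot increase a weighted average of the $z_j^p$. Since $\|f_J\|\le\|f\|$, (1) gives $Q(f_J)\le CQ(f)$. By (9) and monotone convergence, $f\in\mathcal H_w$.

Conversely, let $f\in\mathcal H_w$. By (9), the sequence $(f_J)$ is Cauchy in $\mathcal H_t$. By the continuous embedding, its limit is $f$. So $f\in\mathcal H_t$ and $Q(f_J)\to Q(f)$.

Hence $\mathcal H_t=\mathcal H_w$, and (9) holds on this whole space. If $\nu$ were zero, then $\mathcal H_t$ would equal $\overline V$, which is not contained in $\mathcal H_K$ because $z_j\to\infty$. So $\nu\ne0$, and $s(1/z_j)=1/w(z_j)$ defines a full mixture STK that satisfies (2). ∎

### B.4 Proof of Corollary 1

By Theorem 1, $\mathcal H_t$ is the RKHS of a full mixture STK. The function $\varphi$ is non-increasing and finite on $\Lambda$, which accumulates at $0$. So it is finite on $(0,\infty)$, and $\nu$ is a finite measure.

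As a function of $\log\lambda$, $\varphi-c$ is a Laplace transform that converges everywhere. It is therefore real analytic, and it is strictly decreasing because $\nu\ne0$. On $(0,\lambda_1]$ we have $\varphi\ge\varphi(\lambda_1)>0$, so we may take $s=1/\varphi$ there. As $\lambda\downarrow0$, the quantity
$$\lambda/s(\lambda)=c\lambda+\nu(\{1\})+\int_{(1,\infty)}\lambda^{1-p}d\nu(p)$$
tends to $\infty$ if $\nu((1,\infty))>0$, and to $\nu(\{1\})>0$ otherwise. In both cases $s(\lambda)/\lambda$ has a finite limit. ∎

### B.5 Proofs of Theorem 2 and Corollary 2

*Sufficiency.* Let $s$ be a monomial envelope, and put $U(z)=1/s(1/z)\in(0,\infty]$. On the countable set $\{z_j\}$, $U$ is the increasing limit of functions $U_n$, each a maximum of finitely many functions $z^p/b$ with $p\ge1$. Lemma 5 gives a nonnegative combination $h_n$ of these powers with $U_n\le h_n\le12U_n$.

Let $f_1$ be smoother than $f_2\in\mathcal H_{K_s}$, with $\|f_1\|=\|f_2\|=1$. Both lie in $\mathcal H_K$, and
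$$\langle U_n,\mu_{f_1}\rangle\le\langle h_n,\mu_{f_1}\rangle\le\langle h_n,\mu_{f_2}\rangle\le12\|f_2\|^2_{\mathcal H_{K_s}}.$$
Letting $n\to\infty$ gives $C(\mathcal H_{K_s})\le12$. Passing to an equivalent norm keeps $C$ finite.

*Necessity.* By Theorem 1, we may assume that $\mathcal H_t$ is the RKHS of a mixture STK. In the truncated case, the envelope $\inf_{p\ge1}(\lambda/\tau)^p$ gives the same finite-dimensional space.

In the full case, put $L(z)=\int z^pd\nu(p)$, which is finite for all $z>0$. The ratios $(c+L(z_j))/L(z_j)$ are positive and tend to $1$, so dropping $c$ gives an equivalent norm. Let $p_j\in[1,\infty)$ be the mean of $p$ under the probability measure $z_j^pd\nu(p)/L(z_j)$. Jensen's inequality gives
$$L(z)\ge L(z_j)(z/z_j)^{p_j},$$
with equality at $z=z_j$. So the envelope $\inf_j(z_j\lambda)^{p_j}/L(z_j)$ equals $1/L(1/\lambda)$ on $\Lambda$. This proves Theorem 2. ∎

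*Corollary 2.* Since $q<\infty$, the mixture given by Theorem 1 is full. If $\nu([p,\infty))>0$, then $\varphi(\lambda)\ge c+\nu([p,\infty))\lambda^{-p}$ for $\lambda\le1$, and so $\mathcal H_t\subset\mathcal H_{K^p}$. Hence $\nu$ is supported on $[1,q]$. It follows that $\varphi(\lambda)=O(\lambda^{-q})$ on $\Lambda$, which gives $\mathcal H_{K^q}\subset\mathcal H_t$. ∎

### B.6 Proof of Proposition 3

Put $B=s(\lambda_1)/(\pi_q\lambda_1^q)$. On $(0,\lambda_1]$ we have $\pi_q\lambda^q\le s(\lambda)\le B\pi_q\lambda^q$. Since $\pi_qK^q$ is a mixture STK, $C\le D\le B$.

The transformations displayed in the statement are mixtures, so they have $C=1$. Conversely, suppose that $K$ has infinite rank and $C=1$. Theorem 1 gives
$$1/s(1/z_j)=c+\int z_j^p\,d\nu(p)\qquad\text{for all }j.$$
Divide by $z_j^q$ and let $j\to\infty$. The left side tends to $1/\pi_q$. Monotone convergence forces $\nu((q,\infty))=0$, and dominated convergence then gives $\nu(\{q\})=1/\pi_q$.

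Since $s(\lambda)\ge\pi_q\lambda^q$, it follows that
$$c+\int_{[1,q)}z_j^p\,d\nu(p)\le0\qquad\text{for all }j.$$
Letting $j\to\infty$ shows that $\nu([1,q))=0$ and $c\le0$. So the stated formula holds on $\Lambda$ with $\eta=-c\pi_q$, and positivity at $\lambda_1$ gives $\eta<\lambda_1^{-q}$. The set $\Lambda$ accumulates at $0$, so the two power series coincide. ∎

### B.7 Proofs of Theorem 3 and Proposition 4

In both proofs, let $K_s$ be the mixture STK from Theorem 1, with $D=\min\{C^3,768C\}$.

*Theorem 3.* The mixture is full, because $\mathcal H_t$ is infinite-dimensional. The inclusion $\mathcal H_K\subset\mathcal H_{K_s}$ makes $\lambda/s(\lambda)$ bounded on $\Lambda$. By the limit computed in Appendix B.4, this forces $\nu=\alpha\delta_1$ with $\alpha>0$. Put $\eta=-c/\alpha$. Positivity at $\lambda_1$ gives $\eta<1/\lambda_1$, and (2) is the stated inequality. Conversely, every such norm belongs to a mixture STK, and so has $C=1$. ∎

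*Proposition 4.* Let $B_t$ and $B_s$ be the unit balls of $\mathcal H_t$ and $\mathcal H_{K_s}$. By (2), $B_s\subset B_t\subset\sqrt D\,B_s$. Since $s$ is non-decreasing on $\Lambda$,
$$\mathcal E(\operatorname{span}\{\psi_1,\dots,\psi_d\})\le D\,s(\lambda_{d+1}),$$
where $\lambda_{d+1}=0$ if $d=\operatorname{rank}K$. If $s(\lambda_{d+1})=0$, we are done.

Otherwise, let $\dim W\le d$. Choose $f\in\operatorname{span}\{\psi_1,\dots,\psi_{d+1}\}$ orthogonal to $W$ with $\|f\|^2=s(\lambda_{d+1})$. Then $f\in B_s\subset B_t$, so $\mathcal E(W)\ge s(\lambda_{d+1})$. ∎
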